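\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{fullpage}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\veps}{\varepsilon}
\newcommand{\hsp}{\hspace{0.5cm}}
\newcommand{\wht}{\widehat{\theta}_{n}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\cvgas}{~\overset{\textnormal{a.s.}}{\longrightarrow}~}
\newcommand{\cvgl}{~\overset{\mathcal{D}}{\longrightarrow}~}

\begin{document}

\title[Least squares with correlated random coefficients]
{A short proof of the asymptotic normality of least squares in an autoregression with serially correlated random coefficients}
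\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pro\"ia and Soltane proved that, in an RCAR$(p)$ process with MA(1) coefficients, the least squares estimator is asymptotically normal around a limit which generally differs from the mean of the coefficients. We give a short proof, in which a dimension argument replaces all the term-by-term calculations. It needs fewer hypotheses, gives the exact constant in the almost sure rate and extends to MA$(q)$ coefficients.
\end{abstract}

\maketitle

\section{Introduction and Motivations}
\label{SecIntro}

An autoregressive process of order $p$ with random coefficients, or RCAR$(p)$, solves
\begin{equation*}
X_{t} = \sum_{k=1}^{p} (\theta_k + b_{k,t})\, X_{t-k} + \veps_{t}
\end{equation*}
where $(\veps_t)$ is a noise and the $b_{k,t}$ are random perturbations of the parameter $\theta \in \dR^p$. In the classical theory, presented in \cite{NichollsQuinn82}, noise and perturbations are centered and independent over time. The least squares score is then a martingale, and the asymptotic normality of the ordinary least squares estimator (OLS) follows. This argument breaks down once the perturbations are serially correlated. The simplest model of that kind is
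\begin{equation}
\label{RCAR}
X_{t} = \sum_{k=1}^{p} (\theta_k + \alpha_k\, \eta_{k,t-1} + \eta_{k,t})\, X_{t-k} + \veps_{t}
\end{equation}
where the vectors $\xi_t = (\veps_t, \eta_{1,t}, \hdots, \eta_{p,t})$, $t \in \dZ$, are i.i.d. Second-order properties of related models were studied by Koubkov\'a \cite{Koubkova95}. The behavior of the OLS in \eqref{RCAR} was found by Pro\"ia and Soltane, in \cite{ProiaSoltane18} for $p=1$ and in \cite{ProiaSoltane20} for every $p$. The estimator converges to a vector $\theta^{*}$, in general different from $\theta$. The main result, Thm.~2.2 of \cite{ProiaSoltane20}, is its asymptotic normality around $\theta^{*}$, and an iterated logarithm bound comes with it.

The only proof we know of is the original one. It expands the sums of $X_t^2\, \eta_{1,t}$, $X_t X_{t-i}$, $X_t^2\, \eta_{1,t}^2$ and $X_t^2$ in four computational lemmas, then solves the resulting linear system by hand in order to isolate a martingale. Five relations between the parameters must be excluded for the divisions to make sense. Our purpose is to show that this system need not be written down. With one extra coordinate, the process becomes a Markov chain whose transition operator $P$ acts on the centered polynomials of degree at most two. On that space $I-P$ is injective by ergodicity, hence surjective because the dimension is finite. Surjectivity provides the martingale.

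Each ingredient has a history. Approximating the score by a martingale is already the plan of \cite{ProiaSoltane20}, and Appendix~B of that paper contains a closed linear recursion for the second moments. Obtaining the martingale from the Poisson equation $f = g - Pg$ is the method of Gordin and Lif\v{s}ic \cite{GordinLifsic78}. That ergodicity leaves only the constants fixed by $P$ is classical, see \cite{CunyLin26} for a recent account of both facts. Enlarging the state is modeled on the Markovian representation of bilinear processes by Pham \cite{Pham85}, and limit theorems for the sample moments of such processes appear in \cite{Liu92}. Finally, the invariance of polynomials under $P$ defines the polynomial processes of \cite{CuchieroEtAl12}, see also \cite{KallsenRichert25} for their estimation and \cite{AugustyniakEtAl26} for discrete time. What we add is the observation that these facts together solve the Poisson equation without any quantitative estimate. In particular, we need neither geometric ergodicity, as in \cite{FeiginTweedie85}, nor a moment contraction, as in \cite{WuShao04}, nor a bound on the spectral radius of a moment matrix.

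The hypotheses and the theorems are stated in Section \ref{SecRes}. Section \ref{SecAppli} describes the bias and an extension to longer memory. The theorems are proved in Section \ref{SecPro}, where the main argument occupies Section \ref{SecProTLC}. The Appendix serves only for the two complements of Section \ref{SecAppli}.

\section{Behavior of the OLS under serial correlation}
\label{SecRes}

Set $\Phi_{t} = (X_{t}, \hdots, X_{t-p+1})^T$ and $E_{t} = (\veps_{t}, 0, \hdots, 0)^T$. Let $G_t$ be the companion matrix whose first row has entries $\theta_k + \alpha_k\, \eta_{k,t-1} + \eta_{k,t}$, so that \eqref{RCAR} reads
\begin{equation}
\label{RCARVec}
\Phi_{t} = G_t\, \Phi_{t-1} + E_{t}.
\end{equation}
As in \cite{ProiaSoltane20}, the standing hypothesis on \eqref{RCAR} is
\begin{equation}
\label{HypLog}
\dE[\ln \Vert G_0 \Vert] < 0 \hsp \text{and} \hsp \dE[\ln^{+} \vert \veps_0 \vert] < +\infty.
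\end{equation}
Matrices may carry any submultiplicative norm, and vectors carry the Euclidean norm. We write $\cF_t = \sigma(\xi_s,\, s \leq t)$. The first statement is standard, see \cite{Brandt86}, and we recall its proof for completeness.

\begin{prop}
\label{PropErgo}
Equation \eqref{RCAR} has a unique strictly stationary solution. It has the form $X_t = \phi(\xi_t, \xi_{t-1}, \hdots)$ for a measurable function $\phi$. In particular, the process $(X_t, \xi_t)$ is adapted to $(\cF_t)$, strictly stationary and ergodic.
\end{prop}

From now on $(X_t)$ is this solution. The OLS computed from $X_{-p+1}, \hdots, X_n$ is
\begin{equation*}
\wht = S_{n-1}^{-1} \sum_{t=1}^{n} \Phi_{t-1}\, X_{t} \hsp \text{where} \hsp S_{n} = \sum_{t=0}^{n} \Phi_{t}\, \Phi_{t}^{T},
\end{equation*}
with an arbitrary value when $S_{n-1}$ is singular. If $\dE[X_0^2] < +\infty$, let
\begin{equation*}
\Lambda_0 = \dE[\Phi_0\, \Phi_0^T] \hsp \text{and} \hsp L_1 = \dE[\Phi_0\, X_1].
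\end{equation*}
By the ergodic theorem, $S_{n-1}/n \rightarrow \Lambda_0$ and $\frac{1}{n} \sum_{t=1}^n \Phi_{t-1} X_t \rightarrow L_1$ a.s., which identifies the limit of the estimator.

\begin{thm}
\label{ThmCvg}
If $\dE[X_0^2] < +\infty$ and $\Lambda_0$ is invertible, then
\begin{equation*}
\wht \cvgas \theta^{*} = \Lambda_0^{-1} L_1.
\end{equation*}
\end{thm}

The fluctuations are governed by the score $T_n$. Almost surely, for $n$ large enough,
\begin{equation}
\label{Score}
\wht - \theta^{*} = S_{n-1}^{-1}\, T_n \hsp \text{where} \hsp T_n = \sum_{t=1}^{n} \Phi_{t-1}\, (X_t - \Phi_{t-1}^T\, \theta^{*}).
\end{equation}

\begin{thm}
\label{ThmTLC}
If $X_0$ and $\xi_0$ have finite fourth moments and $\Lambda_0$ is invertible, then the limit $L = \lim_{n} \frac{1}{n}\, \dE[T_n T_n^T]$ exists and
\begin{equation*}
\sqrt{n}\, (\wht - \theta^{*}) \cvgl \cN(0, \Sigma) \hsp \text{where} \hsp \Sigma = \Lambda_0^{-1} L\, \Lambda_0^{-1}.
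\end{equation*}
\end{thm}

\begin{thm}
\label{ThmRat}
Under the hypotheses of Theorem \ref{ThmTLC},
\begin{equation*}
\limsup_{n \rightarrow +\infty}\, \frac{n}{2 \ln \ln n}\, \Vert \wht - \theta^{*} \Vert^{2} = \lambda_{\max}(\Sigma) < +\infty \hsp \textnormal{a.s.}
\end{equation*}
where $\lambda_{\max}(\Sigma)$ is the largest eigenvalue of $\Sigma$.
\end{thm}

\begin{rem}
\label{RemHyp}
These statements contain Thms.~2.1, 2.2 and 2.3 of \cite{ProiaSoltane20}. The noises are described there as uncorrelated strong white noises, and the proofs use, as we do, that $(\xi_t)$ is i.i.d. The hypothesis written there as $\Theta \subset \Theta_m \backslash \Theta^{*}$, with $m=2$ for the first theorem and $m=4$ for the other two, requires that
\begin{itemize}
\item $\dE[\eta_{k,0}^{a}\, X_0^m]$ for $0 \leq a \leq m$, $\dE[\veps_0^m]$ and $\dE[\eta_{k,0}^{2m}]$ be finite,
\item $\Lambda_0$ be invertible and the five relations mentioned in Section \ref{SecIntro} be avoided.
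\end{itemize}
It therefore implies ours. We do not use the mixed moments, the eighth moments or the five exclusions. Nor do we use the vanishing of the odd moments of the noises, and the coordinates of $\xi_0$ may depend on each other in any way. Lastly, Thm.~2.3 of \cite{ProiaSoltane20} only asserts that the limit superior is finite.
\end{rem}

\section{Illustration and Perspectives}
\label{SecAppli}

The theorems do not say when $\theta^{*}$ differs from $\theta$. With independent noises, the answer can be read from the following identity. It is implicit in Lem.~A.2 of \cite{ProiaSoltane20}, and we derive it directly in Appendix \ref{SecAppBias}. Let $\ell_i = \dE[X_0 X_i]$, $\tau_k = \dE[\eta_{k,0}^2]$, $\beta_1 = \alpha_1 \tau_1$ and $\beta_2 = \sum_{k=2}^p \alpha_k \tau_k$.

\begin{prop}
\label{PropBias}
Suppose that the coordinates of $\xi_0$ are independent and centered, that $\dE[X_0^2]$, $\dE[\veps_0^2]$ and all $\dE[\eta_{k,0}^4]$ are finite, that $\dE[\veps_0^2] > 0$ and that $\dE[\eta_{1,0}^3] = 0$. Then $\Lambda_0$ is invertible and
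\begin{equation*}
\Lambda_0\, (\theta^{*} - \theta) = \big( (2 \beta_1 + \beta_2)\, \ell_1,~ \beta_1 \ell_0,~ \hdots,~ \beta_1 \ell_{p-2} \big)^T.
\end{equation*}
\end{prop}

In this setting and for $p \geq 2$, the OLS is thus consistent if and only if $\beta_1 = 0$ and $\beta_2\, \ell_1 = 0$. For $p=1$, the condition is $\beta_1 \ell_1 = 0$.

It is suggested in Sec.~1 of \cite{ProiaSoltane20} that the results may survive, with much heavier calculations, when the coefficients are moving averages of any finite order. Our argument confirms this at little cost, see Appendix \ref{SecAppMA}.

\begin{prop}
\label{PropMA}
Let $(\xi_t)$ be i.i.d., let $q \geq 1$ and let $X_t = \phi(\xi_t, \xi_{t-1}, \hdots)$ satisfy
\begin{equation}
\label{RCARq}
X_{t} = \sum_{k=1}^{p} \Big( \theta_k + \sum_{j=0}^{q} \alpha_{k,j}\, \eta_{k,t-j} \Big)\, X_{t-k} + \veps_{t}.
\end{equation}
If $\dE[X_0^4] < +\infty$ and $\Lambda_0$ is invertible, then the conclusions of Theorems \ref{ThmCvg}, \ref{ThmTLC} and \ref{ThmRat} hold.
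\end{prop}

Coefficients with infinite memory, such as AR(1) coefficients, are not covered. In that case the successive conditional expectations of the score involve polynomials of unbounded degree, and we have no finite-dimensional space to work with.

\section{Technical proofs}
\label{SecPro}

Besides the ergodic theorem, we rely on two published results, the central limit theorem of Billingsley \cite{Billingsley61} and Ibragimov \cite{Ibragimov63} and the law of the iterated logarithm of Stout \cite{Stout70}. They state that a real, strictly stationary and ergodic martingale difference sequence $(d_t)$ with $s^2 = \dE[d_1^2] < +\infty$, $s \geq 0$, satisfies
\begin{equation}
\label{Mart}
\frac{1}{\sqrt{n}} \sum_{t=1}^n d_t \cvgl \cN(0, s^2) \hsp \text{and} \hsp \limsup_{n \rightarrow +\infty}\, \frac{1}{\sqrt{2 n \ln \ln n}} \sum_{t=1}^n d_t = s \hsp \textnormal{a.s.}
\end{equation}
We also note that identically distributed integrable variables $W_n \geq 0$ satisfy
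\begin{equation}
\label{BC}
W_n = o(n) \hsp \textnormal{a.s.}
\end{equation}
by the Borel--Cantelli lemma, since $\sum_{n \geq 1} \dP(W_n > c\, n) \leq \dE[W_1]/c$ for every $c > 0$.

\subsection{Proof of Proposition \ref{PropErgo}}

By \eqref{HypLog} and the ergodic theorem applied to $\ln \Vert G_t \Vert$, the products $G_t \cdots G_{t-k+1}$ tend to zero exponentially fast in $k$, a.s. By \eqref{BC}, $\ln^{+} \vert \veps_{t-k} \vert = o(k)$ a.s. The series
\begin{equation*}
\Phi_t = E_t + \sum_{k=1}^{\infty} G_t \cdots G_{t-k+1}\, E_{t-k}
\end{equation*}
therefore converges a.s., and it solves \eqref{RCARVec}. Being a fixed function of $(\xi_t, \xi_{t-1}, \hdots)$, the pair $(\Phi_t, \xi_t)$ inherits stationarity and ergodicity from the i.i.d. sequence. If $(\Phi_t^{\prime})$ is another stationary solution, then $\Phi_t - \Phi_t^{\prime} = G_t \cdots G_{t-k+1}\, (\Phi_{t-k} - \Phi_{t-k}^{\prime})$ tends to zero in probability as $k \rightarrow +\infty$, so $\Phi_t = \Phi_t^{\prime}$ a.s. \qed

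\subsection{Proof of Theorem \ref{ThmTLC}}
\label{SecProTLC}

We store the memory of the coefficients in one variable $U_t$, by setting
\begin{equation*}
U_t = \sum_{k=1}^{p} \alpha_k\, \eta_{k,t}\, X_{t+1-k} \hsp \text{and} \hsp Z_t = (X_t, \hdots, X_{t-p}, U_t)^T.
\end{equation*}
The process $(Z_t)$ is adapted, stationary and ergodic, and \eqref{RCAR} becomes
\begin{equation}
\label{EqX}
X_t = \sum_{k=1}^{p} (\theta_k + \eta_{k,t})\, X_{t-k} + U_{t-1} + \veps_t.
\end{equation}
Since $\eta_{k,t}$ is independent of $X_{t-k}$, all the terms of \eqref{EqX} other than $U_{t-1}$ have a finite fourth moment. So $U_{t-1}$ has one too, and $\dE[\Vert Z_0 \Vert^4] < +\infty$. Substituting \eqref{EqX} for $X_t$ in the first and last coordinates of $Z_t$, we get
\begin{equation}
\label{EqZ}
Z_t = A(\xi_t)\, Z_{t-1} + B(\xi_t)
\end{equation}
where the entries of the matrix $A$ and of the vector $B$ are polynomials of degree at most two.

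Let $V$ be the space of polynomials $g$ on $\dR^{p+2}$ of degree at most two such that $\dE[g(Z_0)] = 0$, two polynomials being identified when they agree a.s. at $Z_0$. This space has finite dimension, and $g(Z_0)$ is square-integrable for all $g \in V$. Define
\begin{equation*}
Pg(z) = \dE[\, g(A(\xi_0)\, z + B(\xi_0))\, ].
\end{equation*}
This is again a polynomial of degree at most two in $z$, whose coefficients involve moments of $\xi_0$ of order at most four. By \eqref{EqZ} and the independence of $\xi_{t}$ and $\cF_{t-1}$,
\begin{equation}
\label{EqP}
\dE[g(Z_{t})\, \vert\, \cF_{t-1}] = Pg(Z_{t-1}) \hsp \textnormal{a.s.}
\end{equation}
Hence $P$ respects both the centering and the identification, and maps $V$ linearly into itself.

\begin{lem}
\label{LemKey}
The map $I - P : V \rightarrow V$ is bijective.
\end{lem}

\begin{proof}
The dimension being finite, it is enough to prove injectivity. If $Pg = g$, then \eqref{EqP} and stationarity give, for all $t$,
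\begin{equation*}
\dE\big[ (g(Z_{t}) - g(Z_{t-1}))^2 \big] = 2\, \dE[g(Z_0)^2] - 2\, \dE[g(Z_0)\, Pg(Z_0)] = 0.
\end{equation*}
Thus $g(Z_0) = \frac{1}{n} \sum_{t=1}^n g(Z_t)$ a.s. for all $n$. The right-hand side tends to $\dE[g(Z_0)] = 0$ by the ergodic theorem, so $g = 0$ in $V$.
\end{proof}

The summand $\Phi_{t-1} (X_t - \Phi_{t-1}^T\, \theta^{*})$ of $T_n$ is quadratic in $Z_t$, with mean $L_1 - \Lambda_0\, \theta^{*} = 0$. By Lemma \ref{LemKey}, applied to each coordinate, it equals $g(Z_t) - Pg(Z_t)$ a.s. for some $g \in V^p$. Summing over $t$ yields
\begin{equation}
\label{Decomp}
T_n = \sum_{t=1}^n \delta_t + R_n \hsp \text{where} \hsp \delta_t = g(Z_t) - Pg(Z_{t-1}), \hsp R_n = Pg(Z_0) - Pg(Z_n).
\end{equation}
The sequence $(\delta_t)$ is stationary, ergodic and square-integrable, and it is a martingale difference sequence by \eqref{EqP}. The remainder $R_n$ is bounded in mean square, so $\frac{1}{n}\, \dE[T_n T_n^T]$ converges to $L = \dE[\delta_1 \delta_1^T]$. Moreover, $\Vert R_n \Vert = o(\sqrt{n})$ a.s., by \eqref{BC} with $W_n = \Vert Pg(Z_n) \Vert^2$. Applying \eqref{Mart} to $v^T \delta_t$ for each $v \in \dR^p$, we deduce from the Cram\'er--Wold device that
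\begin{equation*}
\frac{T_n}{\sqrt{n}} \cvgl \cN(0, L).
\end{equation*}
Since $n\, S_{n-1}^{-1} \rightarrow \Lambda_0^{-1}$ a.s., the theorem follows from \eqref{Score}. \qed

\subsection{Proof of Theorem \ref{ThmRat}}
\label{SecProRat}

Let $a_n = \sqrt{2 n \ln \ln n}$ and $w_n = n\, (\wht - \theta^{*})/a_n$. By \eqref{Decomp} and \eqref{Mart}, for each $v \in \dR^p$,
\begin{equation*}
\limsup_{n \rightarrow +\infty}\, \frac{v^T T_n}{a_n} = \sqrt{v^T L\, v} \hsp \textnormal{a.s.}
\end{equation*}
Taking for $v$ the basis vectors and their opposites shows that $T_n/a_n$ is a.s. bounded. By \eqref{Score}, $w_n = \Lambda_0^{-1}\, T_n/a_n + o(1)$ is a.s. bounded as well, which is already Thm.~2.3 of \cite{ProiaSoltane20}.

To find the constant, fix a countable dense set $D$ of unit vectors. Almost surely, we have $\limsup_n v^T w_n = (v^T \Sigma\, v)^{1/2}$ for all $v \in D$. Since $\Vert w_n \Vert \geq v^T w_n$, it follows that $\limsup_n \Vert w_n \Vert^2 \geq \lambda_{\max}(\Sigma)$. Conversely, each cluster point $w$ of the bounded sequence $(w_n)$ satisfies $\Vert w \Vert = \sup_{v \in D} v^T w \leq \lambda_{\max}(\Sigma)^{1/2}$. \qed

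\appendix

\section{Bias of the estimator}
\label{SecAppBias}

We prove Proposition \ref{PropBias}. By \eqref{EqX}, $U_t$ is square-integrable and
\begin{equation*}
X_t = m_{t-1} + \sum_{k=1}^p \eta_{k,t}\, X_{t-k} + \veps_t \hsp \text{where} \hsp m_{t-1} = \theta^T \Phi_{t-1} + U_{t-1} = \dE[X_t\, \vert\, \cF_{t-1}].
\end{equation*}
Hence $\dE[\veps_t X_t] = \dE[\veps_0^2] > 0$, whereas $\dE[\veps_t X_s] = 0$ for $s < t$. No $X_t$ is therefore a linear combination of its predecessors, and $\Lambda_0$ is invertible. Next, the product of $\eta_{1,t}$ with any two coordinates of $\xi_t$, distinct or not, has mean zero. Consequently,
\begin{equation*}
\dE[\eta_{k,t}\, X_t\, \vert\, \cF_{t-1}] = \tau_k\, X_{t-k} \hsp \text{and} \hsp \dE[\eta_{1,t}\, X_t^2] = 2\, \tau_1\, \dE[m_{t-1} X_{t-1}] = 2\, \tau_1 \ell_1.
\end{equation*}
With the definition of $U_0$, this gives $\dE[X_0\, U_0] = (2 \beta_1 + \beta_2)\, \ell_1$ and $\dE[X_{-i}\, U_0] = \beta_1 \ell_{i-1}$ for $i \geq 1$. The result follows, because $\Lambda_0 (\theta^{*} - \theta) = \dE[\Phi_0 (X_1 - \Phi_0^T\, \theta)] = \dE[\Phi_0\, U_0]$. \qed

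\section{Coefficients with longer memory}
\label{SecAppMA}

We prove Proposition \ref{PropMA}. The convergence of $\wht$ again comes from the ergodic theorem. Write $\eta_t = (\eta_{1,t}, \hdots, \eta_{p,t})$. Let $\Pi_t$ be the finite list of the monomials in the coordinates of $\eta_t, \hdots, \eta_{t-q}$, including $1$, whose total degree in $\eta_{t-j}$ is at most $q-j$ for each $j$. Let $Z_t$ now be the vector of all the products $\pi x$ with $\pi \in \Pi_t$ and $x \in \{1, X_t, \hdots, X_{t-p}\}$, in a fixed order. This process is adapted, stationary and ergodic.

If $\pi \in \Pi_t$ and $0 \leq j \leq q$, then $\pi$ and $\pi\, \eta_{k,t-j}$ have degree at most $q-(i-1)$ in $\eta_{t-i}$ for $1 \leq i \leq q$. Each of them is thus a monomial in $\eta_t$ times an element of $\Pi_{t-1}$. Substituting \eqref{RCARq} for $X_t$, we obtain $Z_t = A(\xi_t)\, Z_{t-1}$ for a matrix $A$ with polynomial entries.

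The coordinates of $Z_0$ need not have finite fourth moments. We therefore let $\cQ$ be the set of those variables $g(Z_0)$, with $g$ a polynomial of degree at most two, that are square-integrable. It is a finite-dimensional, hence closed, subspace of $L^2(\cF_0)$. Let $g(Z_0) \in \cQ$ and let $\mu$ be the distribution of $\xi_1$. By independence,
\begin{equation*}
\int \dE[g(A(y)\, Z_0)^2]\, \mu(\mathrm{d}y) = \dE[g(Z_1)^2] < +\infty,
\end{equation*}
so $g(A(y)\, Z_0) \in \cQ$ for $\mu$-almost every $y$. If $H \in L^2(\cF_0)$ is orthogonal to $\cQ$, Fubini's theorem gives
\begin{equation*}
\dE[H\, g(Z_1)] = \int \dE[H\, g(A(y)\, Z_0)]\, \mu(\mathrm{d}y) = 0.
\end{equation*}
Hence $\dE[g(Z_1)\, \vert\, \cF_0]$ belongs to $\cQ$, and we denote it by $Pg(Z_0)$. Take for $V$ the space of polynomials $g$ of degree at most two with $g(Z_0)$ square-integrable and centered, identified as before. Then $P$ maps $V$ linearly into itself, and \eqref{EqP} holds by stationarity. As $\dE[X_0^4] < +\infty$, each coordinate of the summand of $T_n$ has the form $f(Z_t)$ with $f \in V$. From Lemma \ref{LemKey} onwards, Sections \ref{SecProTLC} and \ref{SecProRat} use nothing else, and they apply word for word. \qed

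\end{document}
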